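# Rényi Orders with a Positive Expansion Coefficient: Algebraic Thresholds in Reverse Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair of channels satisfies a reverse data processing inequality when its relative expansion coefficient is strictly positive. For classical channels, this does not depend on which operator convex $f$-divergence is used. We ask for which divergences one pair of finite-dimensional quantum channels can satisfy such an inequality.

We answer this completely for the standard $f$-divergences of power type and order $\alpha\in(0,2]$, which underlie the Petz–Rényi divergences, and for their Riemannian semi-norms. The orders above $1$ with a positive coefficient form a relatively closed finite union of points and intervals with *algebraic* endpoints, whatever the entries of the channels. The orders below $1$ are all present or all absent, and they are present whenever $1$ lies in the closure of the set of orders. Every set obeying these rules occurs. For example, the inequality can hold at order $\sqrt2$ alone, or at every order except that of the relative entropy.

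We also find all monotone metrics to which positivity of the Riemannian coefficient of order $\alpha$ transfers for every pair of channels. For $\alpha\in(1,2]$, these are just the equivalent metrics if and only if $\alpha$ is algebraic. For the relative entropy, they are the metrics with $\kappa(x^2)=O(\kappa(x))$ as $x\to0$.

## 1 Introduction

Noise makes quantum states harder to tell apart, and a reverse data processing inequality (RDPI) limits this loss. For a standard $f$-divergence and two channels $\mathcal N,\mathcal M$ with a common input, it asks for a constant $c>0$ such that
$$D_f^{\rm std}(\mathcal N(\rho)\|\mathcal N(\gamma))\ \ge\ c\,D_f^{\rm std}(\mathcal M(\rho)\|\mathcal M(\gamma))$$
for all states $\rho,\gamma$ of equal support. The best constant is the relative expansion coefficient $\check\eta_f^{\rm std}(\mathcal N,\mathcal M)$. When $\mathcal N=\mathcal D\circ\mathcal M$, it is the fraction of distinguishability that $\mathcal D$ is guaranteed to keep on the outputs of $\mathcal M$.

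Belzig, Gao, Smith and Wu [2] studied this coefficient for the relative entropy. Iyer, Wu, Belzig and Smith [1] extended it to all operator convex $f$, and defined coefficients $\check\eta_\kappa^{\rm Riem}$ for all monotone metrics. Exact values are known in special cases, such as amplitude damping [3], and versions with a reference system are studied in [4].

The basic question about such a coefficient is whether it vanishes, and the known results suggest that $f$ hardly matters for this. For classical channels, contraction coefficients and the less noisy order are the same for all non-linear operator convex $f$ [5, 6]. The Hirche–Tomamichel divergences keep this property in the quantum setting [7]. For standard $f$-divergences the values do depend on $f$ [8]. However, positivity is independent of $f$ for quantum-classical channels and for strictly positive channels, and the dephasing and amplitude damping examples of [1] are positive for all $\kappa$ at once.

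To move positivity from one divergence to another, [1] introduced *equivalence*: two coefficients are equivalent if their ratio is bounded above and below uniformly over channels. Bounded and unbounded metrics were shown there to be inequivalent. The proof uses a sequence of channel pairs along which a ratio diverges, and each pair in the sequence has all its coefficients positive.

This suggests two questions, which to our knowledge have not been considered. *For a single pair of channels, what can the set of divergences with a positive coefficient look like? And is equivalence needed for positivity to transfer?*

We answer the first question for the power functions $f_\alpha$, $\alpha\in(0,2]$, for which $D_{f_\alpha}^{\rm std}$ is an affine function of $\operatorname{Tr}\rho^\alpha\gamma^{1-\alpha}$, or the relative entropy if $\alpha=1$. Call
$$\Sigma^{\rm std}(\mathcal N,\mathcal M)=\{\alpha\in(0,2]:\check\eta^{\rm std}_{f_\alpha}(\mathcal N,\mathcal M)>0\}$$
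the *Rényi spectrum* of the pair. Theorem 5.1 lists exactly the sets that occur for finite-dimensional channels. There is no monotonicity in $\alpha$ and no interpolation between orders, since the inequality can switch on and off any finite number of times. It can only switch at algebraic numbers, and every algebraic number in $[1,2]$ is a possible threshold. In particular, a divergence coefficient can vanish while a Riemannian coefficient of the same pair, for a different function, is positive. This answers the third question in [1, Section 7].

The answer to the second question also depends on the arithmetic of $\alpha$. Theorem 6.1 determines all metrics that inherit positivity from the metric of order $\alpha$. For $\alpha>1$, equivalence is necessary exactly when $\alpha$ is algebraic. For the relative entropy it is not necessary. An RDPI for the relative entropy implies one for every bounded standard $f$-divergence and every bounded metric, and the converse fails.

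The proofs have two main ingredients. The restrictions come from the rectilinearisation theorem of Cluckers and Miller [9], who used it in a similar spirit to describe the exponents $p$ for which a subanalytic function lies in $L^p$. The examples come from channels, built out of the Werner–Holevo map [10], whose small output eigenvalues are prescribed monomials in the input. The sections are arranged as follows.

- Section 2 writes divergences and semi-norms through a single quadratic form.
- Section 3 reduces positivity, for any pair of channels, to finitely many inequalities involving rational linear forms.
- Section 4 constructs channels that realise prescribed inequalities.
- Section 5 classifies Rényi spectra.
- Section 6 classifies the transfer of positivity from each order and compares it with equivalence.
- Section 7 gives consequences for the Petz–Rényi divergences themselves and for the relative entropy.

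## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are finite dimensional. We restrict the output of a channel $\mathcal N$ to the support of $\mathcal N(I)$, so that full-rank inputs give full-rank outputs. Left and right multiplication are denoted by $L_A$ and $R_B$.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the channels and on $f$ or $\kappa$, but never on states or on the other displayed variables. Functions $\kappa(x)$ are compared on $0<x\le1$.

A set $S\subseteq[0,1]$ is *tame* if it is a finite union of closed intervals with algebraic endpoints. Single points count as intervals, and the empty set is tame.

### 2.2 Standard $f$-divergences and Riemannian Semi-norms

Let $\mathcal F$ be the set of operator convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f''(1)>0$. Let $\mathcal K$ be the set of positive, operator monotone decreasing $\kappa$ with $\kappa(1)=1$ and $x\kappa(x)=\kappa(1/x)$. For $f\in\mathcal F$, put
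$$\nu_f(x)=\frac{f(x)-f'(1)(x-1)}{(x-1)^2},\qquad \kappa_f(x)=\frac{f(x)+xf(1/x)}{f''(1)(x-1)^2}\in\mathcal K .$$
Every $\kappa\in\mathcal K$ equals $\kappa_f$ for $f=(x-1)^2\kappa$.

By the integral representations in [1, Section 2.3], each $\nu_f$ and each $\kappa$ is a *kernel*. By this we mean a non-zero function $\nu(x)=c+\int_{[0,\infty)}(x+s)^{-1}d\mu(s)$ with $c\ge0$ and $\mu$ a positive measure. Set
$$h_\nu(a,b)=\frac{\nu(a/b)}{b}=\frac cb+\int\frac{d\mu(s)}{a+sb}.$$
This function is homogeneous of degree $-1$ and non-increasing in each argument. Moreover, $a\,h_\nu(a,b)$ is non-decreasing in $a$, and $b\,h_\nu(a,b)$ is non-decreasing in $b$. Thus changing the arguments by bounded factors changes $h_\nu$ by a bounded factor. We also have
$$h_\kappa(a,b)=h_\kappa(b,a),\qquad h_{\nu_f}(a,b)+h_{\nu_f}(b,a)=f''(1)\,h_{\kappa_f}(a,b).\tag{1}$$

For $A,B>0$ with eigenpairs $(\lambda_i,e_i)$ and $(\mu_j,e_j')$, define
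$$Q_\nu(X;A,B)=\sum_{i,j}|\langle e_i,Xe_j'\rangle|^2\,h_\nu(\lambda_i,\mu_j).\tag{2}$$
Since $\langle e_i,(A-B)e'_j\rangle=(\lambda_i-\mu_j)\langle e_i,e_j'\rangle$, the standard $f$-divergence and the Riemannian semi-norm are
$$D_f^{\rm std}(\rho\|\gamma)=Q_{\nu_f}(\rho-\gamma;\rho,\gamma),\qquad \|X\|^2_{\kappa,\rho}=Q_\kappa(X;\rho,\rho).$$
The following facts are standard; see [11] and [12, Lemma 2.1].

**Lemma 2.1.** *Let $\nu$ be a kernel.*

*(i) If $A\le CA'$ and $B\le CB'$, then $Q_\nu(X;A',B')\le C\,Q_\nu(X;A,B)$.*

*(ii) For every channel $\Phi$, we have $Q_\nu(\Phi(X);\Phi(A),\Phi(B))\le Q_\nu(X;A,B)$.*

*Proof.* The form $Q_\nu$ is a positive mixture of the forms
$$\langle X,(\beta L_A+\beta'R_B)^{-1}X\rangle=\sup_Y\big\{2\operatorname{Re}\operatorname{Tr}Y^*X-\beta\operatorname{Tr}AYY^*-\beta'\operatorname{Tr}BY^*Y\big\}\tag{3}$$
with $\beta,\beta'\ge0$. This gives (i). For (ii), restrict $Y$ to the image of the adjoint of $\Phi$ and apply the Schwarz inequality. ∎

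### 2.3 Relative Expansion Coefficients and Rényi Spectra

The coefficients of [1] are
$$\check\eta_f^{\rm std}(\mathcal N,\mathcal M)=\inf_{\rho,\gamma}\frac{D_f^{\rm std}(\mathcal N(\rho)\|\mathcal N(\gamma))}{D_f^{\rm std}(\mathcal M(\rho)\|\mathcal M(\gamma))},\qquad \check\eta_\kappa^{\rm Riem}(\mathcal N,\mathcal M)=\inf_{\rho,X}\frac{\|\mathcal N(X)\|^2_{\kappa,\mathcal N(\rho)}}{\|\mathcal M(X)\|^2_{\kappa,\mathcal M(\rho)}}.$$
Here $\rho,\gamma$ have equal support, $X$ is traceless, Hermitian and supported within the support of $\rho$, and zero denominators are omitted.

It suffices to use full-rank states. Indeed, add $\varepsilon I$ to the states, normalise, and let $\varepsilon\downarrow0$, using (3) and monotone convergence.

We will use [1, Proposition 4.1] and [2, Lemma 4.1], which give
$$\check\eta_f^{\rm std}\le\check\eta^{\rm Riem}_{\kappa_f},\qquad\text{with equality for }f(x)=x\log x.\tag{4}$$

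For $\alpha\in(0,2]$, let
$$f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad \kappa^{[\alpha]}(x):=\kappa_{f_\alpha}(x)=\frac{(1-x^\alpha)(x^{1-\alpha}-1)}{\alpha(\alpha-1)(1-x)^2},$$
with limits taken at $\alpha=1$. Order $1$ gives the relative entropy and the BKM metric. We have
$$\kappa^{[\alpha]}(x)\asymp\begin{cases}1&\alpha<1,\\ \log(e/x)&\alpha=1,\\ x^{1-\alpha}&\alpha>1.\end{cases}\tag{5}$$
Alongside $\Sigma^{\rm std}$, define $\Sigma^{\rm Riem}(\mathcal N,\mathcal M)$ as the set of $\alpha\in(0,2]$ with $\check\eta^{\rm Riem}_{\kappa^{[\alpha]}}(\mathcal N,\mathcal M)>0$. By (4), $\Sigma^{\rm std}\subseteq\Sigma^{\rm Riem}$.

## 3 A Polyhedral Criterion for Positivity

Positivity is unaffected by constant factors, so we work on a logarithmic scale. On that scale, a pair of channels is described by finitely many rational linear forms.

### 3.1 Profiles and Tests

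A *profile* is a non-decreasing, $1$-Lipschitz function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. A kernel has two profiles,
$$\phi^+(t)=\log\frac{h_\nu(1,e^{-t})}{h_\nu(1,1)},\qquad \phi^-(t)=\log\frac{h_\nu(e^{-t},1)}{h_\nu(1,1)}.$$
For $\nu=\kappa$, both equal $\phi_\kappa(t)=\log\kappa(e^{-t})$. For $\nu=\nu_f$ we write $\phi_f^\pm$, and (1) gives
$$\phi_{\kappa_f}=\max(\phi_f^+,\phi_f^-)+O(1).\tag{6}$$
For $f_\alpha$, the profile $\phi^-$ is bounded. Up to a bounded error, $\phi^+$ is $0$, $\log(1+t)$ or $(\alpha-1)t$ in the three cases of (5).

**Definition 3.1 (Test).** A *test* consists of finitely many linear forms $m_0$ and $(\ell_j,m_j)_{j\in J}$ on some $\mathbb R^k$, with rational coefficients, such that $m_0,m_j\ge0$ on $\mathbb R_+^k$. A function $\phi$ *passes* the test if, for some constant $C$,
$$\phi(m_0(u))\le\max_{j\in J}\big[\ell_j(u)+\phi(m_j(u))\big]+C\qquad\text{for all }u\in\mathbb R^k_+.\tag{7}$$
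No function passes if $J=\emptyset$.

Passing is unaffected by bounded changes of $\phi$. We need the following special case of a result of Cluckers and Miller.

**Theorem 3.2 (Rectilinearisation [9, Theorem 1.5]).** *Let finitely many non-negative semialgebraic functions $F(x,y)$ be given on a semialgebraic set. The set has a finite partition in which each piece comes with an integer $k\ge0$ and, for each $F$, a vector $q\in\mathbb Q^k$, such that the following holds. Each non-empty fibre of the piece over a point $x$ is parametrised by a product $K\times(0,1)^k$. On this fibre, either $F$ vanishes identically or $F\asymp z_1^{q_1}\cdots z_k^{q_k}$, where $z$ is the coordinate in $(0,1)^k$. The constants may depend on $x$.*

**Theorem 3.3 (Polyhedral Criterion).** *Every pair of channels $\mathcal N,\mathcal M$ has finite sets of tests $\mathcal T^{\rm Riem}$ and $\mathcal T^{\rm std}$ with the following properties, for all $\kappa\in\mathcal K$ and $f\in\mathcal F$.*

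*(i) $\check\eta_\kappa^{\rm Riem}(\mathcal N,\mathcal M)>0$ if and only if $\phi_\kappa$ passes every test in $\mathcal T^{\rm Riem}$.*

*(ii) If both $\phi_f^+$ and $\phi_f^-$ pass every test in $\mathcal T^{\rm std}$, then $\check\eta_f^{\rm std}(\mathcal N,\mathcal M)>0$.*

*(iii) If $\phi_f^-$ is bounded, then $\check\eta_f^{\rm std}(\mathcal N,\mathcal M)>0$ if and only if $\phi_f^+$ passes every test in $\mathcal T^{\rm std}$.*

*For fixed input and output dimensions, finitely many sets of tests serve all pairs of channels.*

*Proof.* For a profile $\phi$, let $\widehat Q_\phi$ be the sum (2) with $h_\nu$ replaced by
$$\widehat h_\phi(a,b)=\frac1{a+b}\exp\phi\Big(\log\frac{a+b}{b}\Big).$$
Considering $a\ge b$ and $a\le b$ separately gives $h_\nu(a,b)\asymp\widehat h_{\phi^+}(a,b)+\widehat h_{\phi^-}(b,a)$. Hence, for Hermitian $X$,
$$Q_\nu(X;A,B)\asymp\widehat Q_{\phi^+}(X;A,B)+\widehat Q_{\phi^-}(X;B,A).$$
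The second summand can be dropped if $\phi^-$ is bounded, and it equals the first for a Riemannian semi-norm. It therefore suffices to express the condition
$$\widehat Q_\phi(\mathcal M(X);\mathcal M(\rho),\mathcal M(\gamma))\lesssim\widehat Q_\phi(\mathcal N(X);\mathcal N(\rho),\mathcal N(\gamma))\tag{8}$$
by finitely many tests. For $\mathcal T^{\rm std}$ we take $X=\rho-\gamma$. For $\mathcal T^{\rm Riem}$ we take $\gamma=\rho$ and any traceless Hermitian $X$. All states have full rank.

Let $x=(\mathcal N,\mathcal M)$. Let $y$ consist of $\rho,\gamma,X$ together with eigenvalues and orthonormal eigenbases of the output states. The admissible $(x,y)$ form a semialgebraic set. Each side of (8) is a finite sum of expressions $w\exp\phi(\log(1/r))$, where
$$w=\frac{|\langle e_i,\Phi(X)e_j'\rangle|^2}{\lambda_i+\mu_j},\qquad r=\frac{\mu_j}{\lambda_i+\mu_j}\in(0,1),\qquad\Phi\in\{\mathcal N,\mathcal M\}.$$
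These functions are semialgebraic and do not depend on $\phi$.

Apply Theorem 3.2 to all of them and put $z_i=e^{-u_i}$. On a fibre of a piece, each $w$ is zero or satisfies $\log w=\ell(u)+O(1)$, and $\log(1/r)=m(u)+O(1)$. Here $\ell$ and $m$ are rational linear forms, and $m\ge0$ because $r<1$.

Since $\phi$ is Lipschitz, the logarithm of each side of (8) is, up to $O(1)$, the maximum of $\ell(u)+\phi(m(u))$ over its non-zero summands. Thus (8) amounts to one test for each piece and each non-zero summand on the left. The inequality extends from the open orthant to $\mathbb R_+^k$ by continuity.

The forms depend only on the piece. The channels determine only which fibres are empty and which weights vanish, which proves the last assertion. ∎

### 3.2 What a Test Can Detect

Call a profile *slow* if $\phi(2t)\le\phi(t)+O(1)$. A slow profile satisfies $\phi(t)=o(t)$, and for every $L\geq1$ there is $C_L$ with $\phi(Lt)\le\phi(t)+C_L$. Bounded profiles are slow, and so is $\log(1+t)$.

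**Lemma 3.4.** *Fix a test, and let $\Theta$ be the set of $\theta\in[0,1]$ for which $t\mapsto\theta t$ passes it.*

*(i) The set $\Theta$ is tame. If a profile $\phi$ passes and $\phi(t)/t\to\theta$, then $\theta\in\Theta$.*

*(ii) Let $\theta\in\Theta$ be transcendental. If a profile $\phi$ is within bounded distance of a convex function and $\phi(t)/t\to\theta$, then $\phi$ passes.*

*(iii) If one unbounded slow profile passes, then every slow profile passes.*

*Proof.* We may assume $J\neq\emptyset$.

(i) Suppose $\phi$ passes and $\phi(t)/t\to\theta$. Replace $u$ by $Tu$ in (7), divide by $T$ and let $T\to\infty$. This gives
$$\theta m_0(u)\le\max_j[\ell_j(u)+\theta m_j(u)]\qquad\text{for all }u\in\mathbb R_+^k.\tag{9}$$
Thus $\theta\in\Theta$, and (9) characterises $\Theta$. Condition (9) is closed in $\theta$, and it is a first-order formula with rational coefficients. By the Tarski–Seidenberg theorem [13, Chapter 2], $\Theta$ is a Boolean combination of sets $\{P>0\}$ with $P\in\mathbb Z[\theta]$. Hence it is tame.

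(ii) By (i), $[\theta-\varepsilon,\theta]\subseteq\Theta$ for some $\varepsilon>0$. The slopes of the convex function increase to $\theta$, so they lie in this interval beyond some $t_0>0$. Let $\widetilde\phi$ be the supremum of its supporting lines at points $t\ge t_0$. Then $\widetilde\phi=\phi+O(1)$. By (9), each of these lines $\Lambda$ satisfies
$$\Lambda(m_0)\le\max_j[\ell_j+\Lambda(m_j)]\le\max_j[\ell_j+\widetilde\phi(m_j)].$$
Taking the supremum over $\Lambda$ shows that $\widetilde\phi$ passes.

(iii) Suppose a slow profile $\phi$ fails, and let $\chi$ be slow and unbounded. We show that $\chi$ fails. Choose points $u_n\in\mathbb R^k_+$ with
$$\phi(m_0(u_n))-\ell_j(u_n)-\phi(m_j(u_n))\to\infty\qquad\text{for all }j\in J.$$
After passing to a subsequence, $J=J_1\sqcup J_2$, where $\ell_j(u_n)\to-\infty$ for $j\in J_1$ and $\ell_j(u_n)$ is bounded below for $j\in J_2$. If $J_2=\emptyset$, then (9) is false for $\theta=0$, so $\chi$ fails by (i).

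Otherwise, put $\mu_n=m_0(u_n)$. For $j\in J_2$ we have $\phi(\mu_n)-\phi(m_j(u_n))\to\infty$. Hence $\mu_n\to\infty$, and $m_j(u_n)=o(\mu_n)$ because $\phi$ is slow. For all $j\in J$ and large $n$, we also have $\ell_j(u_n)\le\phi(\mu_n)=o(\mu_n)$. So the points $u_n/\mu_n$ solve the linear system
$$v\ge0,\qquad m_0(v)=1,\qquad \ell_j(v)\le0\ \ (j\in J),\qquad m_j(v)=0\ \ (j\in J_2)$$
with errors tending to zero. By Farkas' lemma, it has an exact solution $v$.

Fix $n$, put $u=u_n+Tv$, and let $T\to\infty$ in
$$\ell_j(u)+\chi(m_j(u))-\chi(m_0(u)).$$
For $j\in J_2$ this tends to $-\infty$, because $\chi$ is unbounded. For $j\in J_1$ it is eventually at most $\ell_j(u_n)+C_L$, where $L=1+\max_jm_j(v)$ does not depend on $n$. Letting $n\to\infty$ shows that $\chi$ fails. ∎

## 4 Channels with Prescribed Behaviour

We now go in the other direction, from inequalities to channels. The pairs constructed here satisfy $\mathcal N=\mathcal D\circ\mathcal M$, and their divergence and Riemannian coefficients vanish together.

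### 4.1 The Construction

A *term* is a triple $(w,a,b)$, where $w$ is a monomial in $\mathbf t=(t_1,\dots,t_k)$ and each of $a,b$ is a monomial or $0$. The monomial $1$ is allowed. For a finite list $\mathsf L$ of terms, $\mathbf t\in[0,1]^k$ and $0<\delta\le1$, put
$$G^\kappa_{\mathsf L}(\mathbf t,\delta)=\sum_{(w,a,b)\in\mathsf L}\big[\,w\,h_\kappa(a+\delta,b+\delta)+\kappa(b+\delta)\,\big].$$
We call the two summands the *main part* and the *tail* of the term.

**Definition 4.1 (Design).** A *design* is a non-empty list $\mathsf L$ together with one further term $\tau$. It *holds for* $\kappa$ if $G^\kappa_{\{\tau\}}\lesssim G^\kappa_{\mathsf L}$.

Given a design in $k\geq1$ variables, let $n\geq1$ bound the degrees of its monomials, and put $V=(\mathbb C^{k+1})^{\otimes n}$. The input space is $\mathbb C^{k+1}\oplus\mathbb C^2$. For an input operator $X$, let $\omega(X)$ be its first diagonal block and $p_\pm(X)$ its last two diagonal entries. Put
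$$p=p_++p_-,\qquad \xi=p_+-p_-,\qquad \bar X=\omega(X)\oplus p(X).$$
For a monomial $a=t_{i_1}\cdots t_{i_q}$, define the projection $E_a=|i_1\cdots i_q\rangle\langle i_1\cdots i_q|\otimes I$ on $V$, and put $E_0=0$. Set
$$H_a(X)=\sum_{j=1}^n\big((\operatorname{Tr}X)I-\omega(X)^T\big)_j+(\operatorname{Tr}X)E_a,$$
where the subscript $j$ indicates the tensor factor. This depends only on $\bar X$. It is completely positive, because the Werner–Holevo map $\omega\mapsto(\operatorname{Tr}\omega)I-\omega^T$ is [10].

For a full-rank state $\rho$, let $1-\delta$ be the largest eigenvalue of $\omega(\rho)^T$ and $\psi$ a corresponding unit eigenvector. Put $t_i=|\psi_i|^2$ for $i\le k$, and let $v=\psi^{\otimes n}$ and $P=|v\rangle\langle v|$.

**Lemma 4.2.** *We have $p(\rho)\le\delta$, $H_a(\rho)\ge p(\rho)I$ and $\langle v,H_a(\rho)v\rangle=a(\mathbf t)+n\delta$. Moreover,*
$$H_a(\rho)\asymp(a(\mathbf t)+\delta)P+(I-P).$$

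*Proof.* The first three claims follow from $\operatorname{Tr}\omega(\rho)=1-p(\rho)$ and $\|E_av\|^2=a(\mathbf t)$. All other eigenvalues of $\omega(\rho)^T$ are at most $1/2$. Hence $H_0(\rho)$ has eigenvalue $n\delta$ on $v$ and spectrum in $[1/2,n]$ on $v^\perp$. For $y=cv+y^\perp$ with $y^\perp\perp v$, the triangle inequality gives
$$\|E_ay\|^2+\|y^\perp\|^2\asymp|c|^2a(\mathbf t)+\|y^\perp\|^2.$$
Since $H_a(\rho)=H_0(\rho)+E_a$, the last claim follows. ∎

**Theorem 4.3 (Realisation of Designs).** *For every design there are channels $\mathcal M$ and $\mathcal N=\mathcal D\circ\mathcal M$ such that, for every $f\in\mathcal F$,*
$$\check\eta_f^{\rm std}(\mathcal N,\mathcal M)>0\iff\check\eta^{\rm Riem}_{\kappa_f}(\mathcal N,\mathcal M)>0\iff\text{the design holds for }\kappa_f .$$

*Proof.* *Step 1 (the channels).* For each term $(w,a,b)$, and each pair of standard basis vectors $\mathbf i,\mathbf j$ of $V$ with $E_w|\mathbf i\rangle=|\mathbf i\rangle$, consider
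$$X\mapsto\begin{pmatrix}H_a(X)&\tfrac12\xi(X)|\mathbf i\rangle\langle\mathbf j|\\ \tfrac12\xi(X)|\mathbf j\rangle\langle\mathbf i|&H_b(X)\end{pmatrix}.$$
This is a completely positive map of $\omega(X)$, plus $p_+(X)$ and $p_-(X)$ times positive matrices. It is therefore completely positive.

Let $\mathcal B_{\mathsf L}$ be the direct sum of these maps over the terms of $\mathsf L$, and put $\mathsf L'=\mathsf L\cup\{\tau\}$. Choose $\varepsilon>0$ with $\varepsilon\operatorname{Tr}\mathcal B_{\mathsf L'}(\rho)\le1/4$ for all states, and define the channel
$$\Phi_{\mathsf L}(X)=\tfrac12\bar X\ \oplus\ \varepsilon\mathcal B_{\mathsf L}(X)\ \oplus\ \big(\tfrac12\operatorname{Tr}X-\varepsilon\operatorname{Tr}\mathcal B_{\mathsf L}(X)\big).$$
Take $\mathcal N=\Phi_{\mathsf L}$ and $\mathcal M=\Phi_{\mathsf L'}$. Then $\mathcal N=\mathcal D\circ\mathcal M$, where $\mathcal D$ discards the blocks of $\tau$ and adds their trace to the last entry.

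*Step 2 (the quadratic form).* Let $\rho,\gamma$ have full rank, and use primes for quantities computed from $\gamma$. We claim that, for every kernel $\nu$ and Hermitian $X$,
$$Q_\nu(\Phi_{\mathsf L}(X);\Phi_{\mathsf L}(\rho),\Phi_{\mathsf L}(\gamma))\asymp Q_\nu(\bar X;\bar\rho,\bar\gamma)+\xi(X)^2\,\Gamma_{\mathsf L},\tag{10}$$
where, with $h=h_\nu$,
$$\Gamma_{\mathsf L}=\sum_{(w,a,b)\in\mathsf L}\big[w\,h(a+\delta,b'+\delta')+h(1,b'+\delta')+w'h(b+\delta,a'+\delta')+h(b+\delta,1)\big].$$
The same argument will apply to $\mathsf L'$.

Write $\Phi_{\mathsf L}(X)=\Psi(\bar X)+\xi(X)W$. Here $\Psi$ is the channel obtained by deleting the off-diagonal corners, and $W$ is a fixed operator supported on those corners. Since $|\xi(\rho)|\le p(\rho)$, Lemma 4.2 gives
$$\tfrac12\Psi(\bar\rho)\le\Phi_{\mathsf L}(\rho)\le\tfrac32\Psi(\bar\rho).$$
By Lemma 2.1(i), we may replace the two output states by $\Psi(\bar\rho)$ and $\Psi(\bar\gamma)$. These are block diagonal, so the form splits into a contribution from $\Psi(\bar X)$ and one from $\xi(X)W$. By Lemma 2.1(ii) and the presence of the summand $\frac12\bar X$, the first contribution lies between $\frac12Q_\nu(\bar X;\bar\rho,\bar\gamma)$ and $Q_\nu(\bar X;\bar\rho,\bar\gamma)$.

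For the second, replace $H_a(\rho)$ and $H_b(\gamma)$ by the comparable operators of Lemma 4.2. After summing over $\mathbf i,\mathbf j$, the upper corners of one term contribute a fixed multiple of
$$\sum\operatorname{Tr}(E_w\Pi)\operatorname{Tr}(\Pi')\,h(\lambda,\mu).$$
Here $(\lambda,\Pi)$ is $(a+\delta,P)$ or $(1,I-P)$, and $(\mu,\Pi')$ is $(b'+\delta',P')$ or $(1,I-P')$. Now $\operatorname{Tr}E_wP=w$, $\operatorname{Tr}E_w\ge1$, and $a+\delta,\,b'+\delta'\le2$. So this sum is comparable to the first two summands in $\Gamma_{\mathsf L}$. The lower corners give the other two, which proves (10).

*Step 3 (necessity).* Positivity of the divergence coefficient implies that of the Riemannian coefficient, by (4). Suppose the latter is positive. In (10), take $\nu=\kappa_f$, $\gamma=\rho$ and $X=0\oplus\operatorname{diag}(1,-1)$. Then $\bar X=0$ and $\Gamma_{\mathsf L}=2G^{\kappa_f}_{\mathsf L}$.

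Thus $G^{\kappa_f}_{\mathsf L'}\lesssim G^{\kappa_f}_{\mathsf L}$ at every $(\mathbf t,\delta)$ arising from a full-rank state. This includes all points with $\sum_it_i\le1$ and $\delta<1/2$. The substitution $(\mathbf t,\delta)\mapsto(\mathbf t/k,\delta/3)$ changes both sides by bounded factors, so the design holds.

*Step 4 (sufficiency).* Suppose the design holds for $\kappa_f$. Take $\nu=\nu_f$ and $X=\rho-\gamma$. Write $\xi=\xi(X)$, $p=p(\rho)$, $p'=p(\gamma)$ and $\bar D=D_f^{\rm std}(\bar\rho\|\bar\gamma)$. By (10), we must show
$$\xi^2\Gamma_{\mathsf L'}\lesssim\bar D+\xi^2\Gamma_{\mathsf L}.\tag{11}$$
Since $|\xi|\le p+p'$, $\delta\ge p$ and $\delta'\ge p'$, we always have
$$\xi^2\Gamma_{\mathsf L'}\lesssim(p+p')^2h(p,p').$$
If $p/p'\notin[1/2,2]$, this is $\lesssim(p-p')^2h(p,p')\le\bar D$. Otherwise it is $\lesssim p$, which suffices when $\bar D\ge p$.

It remains to treat the case $p/p'\in[1/2,2]$ and $\bar D<p$. Let $a$ be any of the three entries of any term. The functional
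$$\beta(\bar Y)=\frac{\langle v',H_a(Y)v'\rangle}{n+2}$$
is one outcome probability of a two-outcome measurement. Lemma 2.1(ii) and the bound $h(x,y)\ge h(1,1)/(x+y)$ give
$$(\beta(\bar\rho)-\beta(\bar\gamma))^2\lesssim p\,(\beta(\bar\rho)+\beta(\bar\gamma)).$$
Together with Lemma 4.2, this implies
$$a+\delta\lesssim\beta(\bar\rho)\lesssim\beta(\bar\gamma)+p\lesssim a'+\delta'.$$
Using $v$ in place of $v'$ gives the reverse bound. So $a+\delta\asymp a'+\delta'$ for every entry, including the weights $w$.

Finally, $\delta\,h(a+\delta,y)\lesssim h(1,y)$ and $\delta'h(x,a'+\delta')\lesssim h(x,1)$. Hence replacing $w,w'$ by $w+\delta,w'+\delta'$ changes $\Gamma$ by a bounded factor, and likewise for $G$. All primes can now be dropped, and (1) gives $\Gamma\asymp G^{\kappa_f}(\mathbf t,\delta)$ for both lists. Since the design holds, (11) follows. ∎

### 4.2 Elementary Designs

By continuity, a design need only be checked when all $t_i>0$. Every term is $\lesssim1/\delta$, and a term with $w=1$ is comparable to its main part. If $\kappa\asymp x^{-\theta}$, then $h_\kappa(x,y)\asymp x^{\theta-1}y^{-\theta}$ for $x\ge y$.

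**Lemma 4.4.** *Let $q\in[0,1]$ be rational. There are four designs with the following properties.*

*(a) The first holds if and only if $\kappa\lesssim x^{-q}$.*

*(b) The second holds if and only if $\kappa\gtrsim x^{-q}$.*

*(c) The third holds if and only if $\kappa(x^2)\lesssim\kappa(x)$.*

*(d) The fourth holds whenever $\kappa\asymp x^{-\theta}$ for some $\theta\in[0,1]$. If it holds and $x\kappa(x)\to0$ as $x\to0$, then $\phi_\kappa$ is within bounded distance of a convex function.*

*Proof.* Write $q=i/j$. For (a)–(c), use one variable $x$ and the following data.

| | $\mathsf L$ | $\tau$ | Resulting inequality |
|---|---|---|---|
| (a) | $(1,x^i,x^i)$ | $(1,1,x^j)$ | $\kappa(x^j+\delta)\lesssim(x^i+\delta)^{-1}$ |
| (b) | $(1,1,x^j)$ | $(x^{j-i},x^j,x^j)$ | $x^{j-i}(x^j+\delta)^{-1}\lesssim\kappa(x^j+\delta)$ |
| (c) | $(1,1,x)$ | $(1,1,x^2)$ | $\kappa(x^2+\delta)\lesssim\kappa(x+\delta)$ |

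Necessity follows by letting $\delta\to0$. Sufficiency follows, respectively, from
$$(x^j+\delta)^q\ge\max(x^i,\delta),\qquad x^{j-i}\le(x^j+\delta)^{1-q},\qquad (x+\delta)^2\le2(x^2+\delta).$$

For (d), use variables $s,r,y,z$ and take
$$\mathsf L=\{(y^2,s,sr^2z),\ (r,sr,srz)\},\qquad\tau=(ry,sr,sr^2z).$$
Let $T_1,T_2,T_0$ be the three main parts, in this order. Suppose $\kappa\asymp x^{-\theta}$. The bounds $sr+\delta\ge r(s+\delta)$ and $sr^2z+\delta\ge r(srz+\delta)$ give
$$T_0\lesssim r^\theta y^{-1}T_1,\qquad T_0\lesssim r^{-\theta}y\,T_2.$$
Hence $T_0\lesssim\sqrt{T_1T_2}$. The tail of $\tau$ equals that of the first term, so the design holds.

Conversely, suppose the design holds and $x\kappa(x)\to0$. Let $\delta\to0$, multiply by $s$ and let $s\to0$. The tails disappear, leaving
$$y\,\kappa(rz)\lesssim y^2\kappa(r^2z)+\kappa(z).$$
The choice $y^2=\kappa(z)/\kappa(r^2z)\le1$ shows that $\phi_\kappa$ is midpoint convex up to an additive constant $K$.

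We finish with a familiar argument on approximate convexity (compare [14]). On any interval, let $H$ be the maximum of $\phi_\kappa$ minus its chord. A maximiser is the midpoint of a subinterval that shares an endpoint with the interval, so $H\le H/2+K$. Thus $\phi_\kappa$ exceeds no chord by more than $2K$, and it lies within $2K$ of its convex envelope. ∎

A convex function that is $o(t)$ is bounded above. So design (d) fails at $\alpha=1$, although it holds at every other order.

### 4.3 Designs that Evaluate Polynomials

Linear inequalities whose coefficients are affine in a parameter can have irrational feasibility thresholds, as in von Neumann's growth model [15]. We use this to encode arbitrary integer polynomials.

**Lemma 4.5.** *For every tame $S\subseteq[0,1]$, there is a design that holds for $\kappa^{[\alpha]}$ exactly when $\alpha\in(0,1)\cup(1+S)\cup\{2\}$.*

*Proof.* We first find finitely many integer linear forms $\ell_j,m_j$ such that
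$$S=\{\theta\in[0,1]:\ \max_j(\ell_j+\theta m_j)\ge0\text{ on }\mathbb R_+^k\}.\tag{12}$$
Sets of this form are closed under finite unions, by joining the systems in disjoint variables. A tame set is a finite union of sets $\{P_1\ge0,\dots,P_l\ge0\}$ with $P_i\in\mathbb Z[\theta]$. To see this, isolate each endpoint from its conjugates by a rational interval, and use the sign of its minimal polynomial there.

For one such set, write $P_i=\sum_{j=0}^Nc_{ij}\theta^j$ and put
$$z_j=\sum_ic_{ij}\sigma_i+\theta u_j-u_{j-1}\quad(0\le j\le N),\qquad u_{-1}=u_N=0.$$
The variables are $\sigma_i\ge0$ and $u_0,\dots,u_{N-1}\in\mathbb R$, with each $u_j$ written as a difference of two non-negative variables. The sum telescopes to
$$\sum_j\theta^jz_j=\sum_i\sigma_iP_i(\theta).$$
So some $z_j\ge0$ if all $P_i(\theta)\ge0$.

The map $u\mapsto(\theta u_j-u_{j-1})_j$ is injective, hence onto the hyperplane $\sum_j\theta^jy_j=0$. If $P_i(\theta)<0$, take $\sigma$ to be the $i$-th basis vector and choose $u$ so that all $z_j$ are equal. They are then all negative. This proves (12).

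Now index the forms in (12) by $j\ge1$, call all their variables $u$, and put $\ell_0=m_0=0$. With $t_i=e^{-u_i}$, a form $\ell$ with non-negative integer coefficients defines a monomial $[\ell]=e^{-\ell(u)}$. Let $L$ be a large integer multiple of $\sum_iu_i$, and let $s$ be one more variable. Set
$$w_j=[L-\ell_j-m_j],\qquad a_j=s[L-m_j],\qquad g=\prod_{j\ge0}a_j^2 .$$
Then $w_ja_j^{\theta-1}=w_0a_0^{\theta-1}e^{\ell_j+\theta m_j}$. By homogeneity of the forms,
$$\theta\in S\iff w_0a_0^{\theta-1}\lesssim\sum_{j\ge1}w_ja_j^{\theta-1}.\tag{13}$$

Take $\mathsf L=\{(w_j,a_j,0)\}_{j\ge1}\cup\{(1,g,g)\}$ and $\tau=(w_0,a_0,0)$. When $\delta\ge g$, the last term of $\mathsf L$ is $\asymp1/\delta$ and dominates $\tau$. So the design holds exactly when
$$\frac{w_0}{a_0}\kappa\Big(\frac\delta{a_0}\Big)\lesssim\sum_{j\ge1}\frac{w_j}{a_j}\kappa\Big(\frac\delta{a_j}\Big)+\kappa(\delta)+\frac1g\qquad(\delta\le g).\tag{14}$$
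For $\alpha<1$ the left side is $\lesssim1/g$, and for $\alpha=2$ it is $\lesssim\kappa(\delta)$. So (14) holds at these orders.

Let $\alpha=1+\theta\in[1,2)$, and suppose (14) holds. Divide by $\delta^{-\theta}$, or by $\log(1/\delta)$ if $\theta=0$, and let $\delta\to0$. This gives the inequality in (13) with an extra $1$ on the right. Multiplying by $s^{1-\theta}$ and letting $s\to0$ removes it, so $\theta\in S$.

Conversely, let $\theta\in S$. If $\theta>0$, then (13) gives (14) directly. If $\theta=0$, combine (13) with
$$\log\frac{ea_0}\delta\le\log\frac{ea_j}\delta+\log\frac1{a_j},\qquad \frac1{a_j}\log\frac1{a_j}\le\frac1g .\qquad∎$$

## 5 The Classification of Rényi Spectra

The restrictions from Section 3 and the examples from Section 4 match exactly.

**Theorem 5.1 (All Rényi Spectra).** *A set $\mathcal A\subseteq(0,2]$ equals $\Sigma^{\rm std}(\mathcal N,\mathcal M)$ for some pair of finite-dimensional channels if and only if the following three conditions hold.*

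1. *The set $\mathcal A\cap(0,1)$ is either empty or all of $(0,1)$.*
2. *$\mathcal A\cap(1,2]=(1+S)\cap(1,2]$ for a tame set $S$.*
3. *If $1$ lies in the closure of $\mathcal A$, then $(0,1)\subseteq\mathcal A$.*

*The same conditions characterise the sets $\Sigma^{\rm Riem}(\mathcal N,\mathcal M)$. Each such $\mathcal A$ is simultaneously $\Sigma^{\rm std}$ and $\Sigma^{\rm Riem}$ of a pair with $\mathcal N=\mathcal D\circ\mathcal M$. For fixed input and output dimensions, only finitely many spectra occur.*

*Proof.* *Necessity.* Let $\mathcal A$ be either spectrum of a pair. By Theorem 3.3(i) or (iii), membership in $\mathcal A$ is decided by a finite set of tests. Let $S$ be the intersection of their sets $\Theta$, which is tame by Lemma 3.4(i).

An order $\alpha<1$ lies in $\mathcal A$ exactly when $0\in S$, and an order $\alpha>1$ exactly when $\alpha-1\in S$. This gives conditions 1 and 2. If $1\in\mathcal A$, then $\log(1+t)$ passes the tests, so $0\in S$ by Lemma 3.4(i). If $\mathcal A$ accumulates at $1$ from above, then $0\in S$ because $S$ is closed. Accumulation from below is covered by condition 1. This gives condition 3. Finiteness in fixed dimensions follows from the last assertion of Theorem 3.3.

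*Sufficiency.* Call a set *realisable* if it is both spectra of a pair with $\mathcal N=\mathcal D\circ\mathcal M$. We first show that the intersection of realisable sets $\mathcal A_1,\mathcal A_2$ is realisable. Take the direct sum $\mathcal M(X)=\mathcal M_1(X_{11})\oplus\mathcal M_2(X_{22})$, and likewise for $\mathcal N$ and $\mathcal D$. The chain rule
$$D_{f_\alpha}^{\rm std}\Big(\bigoplus_ip_i\rho_i\Big\|\bigoplus_iq_i\gamma_i\Big)=D^{\rm std}_{f_\alpha}(p\|q)+\sum_ip_i^\alpha q_i^{1-\alpha}D^{\rm std}_{f_\alpha}(\rho_i\|\gamma_i)$$
gives $\mathcal A_1\cap\mathcal A_2\subseteq\Sigma^{\rm std}$. Restricting the input to either summand gives $\Sigma^{\rm Riem}\subseteq\mathcal A_1\cap\mathcal A_2$. By (4), both spectra equal the intersection.

By Theorem 4.3 and Lemmas 4.4 and 4.5, the following sets are realisable for every tame $S$ and rational $q\in(0,1)$:
$$(0,1)\cup(1+S)\cup\{2\},\qquad(0,1+q],\qquad[1+q,2],\qquad(0,2]\setminus\{1\}.$$
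Let $\mathcal A$ satisfy conditions 1–3, and take $S$ to be the closure of $\{\theta\in[0,1]:1+\theta\in\mathcal A\}$, which is tame. The first set above contains $\mathcal A$ and agrees with it on $(1,2)$. We remove the excess as follows.

- If $2\notin\mathcal A$, then $\mathcal A\subseteq(0,1+q]$ for some rational $q\in(0,1)$, by condition 2. Intersect with this set.
- If $(0,1)\not\subseteq\mathcal A$, then $\mathcal A\subseteq[1+q,2]$ for some rational $q\in(0,1)$, by conditions 1 and 3. Intersect with this set.
- If $1\notin\mathcal A$, intersect with $(0,2]\setminus\{1\}$.

The result is $\mathcal A$. ∎

For example, the sets $\{\sqrt2\}$, $(0,\frac{1+\sqrt5}2]$, $(0,1)$, $(0,1]$ and $(0,2]\setminus\{1\}$ are all spectra. The sets $\{1\}$, $(1,2]$ and $(0,\pi/2]$ are not.

An RDPI at a transcendental order therefore extends to all nearby orders, and RDPIs at all rational orders imply RDPIs at all orders. On the other hand, checking finitely many orders never suffices for all pairs of channels.

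## 6 Transfer of Positivity versus Equivalence

For $\kappa,\kappa'\in\mathcal K$, write $\kappa\Rightarrow\kappa'$ if $\check\eta^{\rm Riem}_\kappa(\mathcal N,\mathcal M)>0$ implies $\check\eta_{\kappa'}^{\rm Riem}(\mathcal N,\mathcal M)>0$ for every pair of finite-dimensional channels. We determine this relation when $\kappa$ is one of the $\kappa^{[\alpha]}$ and $\kappa'$ is arbitrary.

### 6.1 The Metrics that Inherit Positivity

**Theorem 6.1 (Transfer of Positivity).** *Let $\alpha\in(0,2]$ and $\kappa\in\mathcal K$. Then $\kappa^{[\alpha]}\Rightarrow\kappa$ if and only if the corresponding condition below holds.*

| Order | Condition on $\kappa$ |
|---|---|
| $\alpha<1$ | $\kappa$ is bounded |
| $\alpha=1$ | $\kappa(x^2)\lesssim\kappa(x)$ |
| $\alpha>1$, algebraic | $\kappa(x)\asymp x^{1-\alpha}$ |
| $\alpha>1$, transcendental | $\phi_\kappa(t)/t\to\alpha-1$, and $\phi_\kappa$ is within bounded distance of a convex function |

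*Whenever $\kappa^{[\alpha]}\Rightarrow\kappa$, we also have $\kappa\Rightarrow\kappa^{[\alpha]}$, except when $\alpha=1$ and $\kappa$ is bounded. In that case the reverse implication fails.*

*Proof.* *Sufficiency and the reverse implications.* In the first and third rows, $\kappa\asymp\kappa^{[\alpha]}$, so both implications hold.

The second row says that $\phi_\kappa$ is slow. Theorem 3.3(i) and Lemma 3.4(iii) then give $\kappa^{[1]}\Rightarrow\kappa$, and also the reverse implication if $\kappa$ is unbounded. If $\kappa$ is bounded, the reverse implication fails by Theorem 4.3 and Lemma 4.4(a) with $q=0$.

In the fourth row, the two implications follow from Theorem 3.3(i) and parts (ii) and (i) of Lemma 3.4.

*Necessity.* Suppose $\kappa^{[\alpha]}\Rightarrow\kappa$. By Theorem 4.3, every design that holds for $\kappa^{[\alpha]}$ holds for $\kappa$. Lemma 4.4(a) with $q=0$ gives the first row, and Lemma 4.4(c) gives the second.

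Let $\theta=\alpha-1>0$. If $\theta$ is rational, designs (a) and (b) with $q=\theta$ give the third row. If $\theta$ is transcendental, the same designs with $q$ on either side of $\theta$ give $\phi_\kappa(t)/t\to\theta<1$. Design (d) then completes the fourth row.

It remains to treat algebraic $\theta\in(0,1)$ of degree $N\ge2$. We must show that $\chi(t)=\phi_\kappa(t)-\theta t$ is bounded.

*A rational matrix.* The companion matrix of the minimal polynomial has $\theta$ as a simple eigenvalue. Its right and left eigenvectors can be normalised by $y^Tv=1$. The group $GL_N(\mathbb R)$ acts transitively on pairs $(v,y)$ with $y^Tv=1$, and $GL_N(\mathbb Q)$ is dense in it. After conjugation and rescaling, we therefore obtain a rational matrix $M$ with simple eigenvalue $\theta$, whose eigenvectors satisfy
$$y>0,\qquad v_1=1>v_j>0\quad(j\ge2).$$
The range of $M-\theta$ is $y^\perp$. So every vector $(M-\theta)r$ has a non-negative coordinate and a non-positive coordinate. There is also a vector $z$ with
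$$z_1=0,\qquad(M-\theta)z=(K,-1,\dots,-1)^T$$
for some $K>0$.

Choose a rational $\varepsilon$ with $0<\varepsilon<(1-\theta)\min_jv_j$. The inequalities
$$0\le(Mr)_j\le r_j-\varepsilon r_1,\qquad 0\le r_j\le r_1\qquad(1\le j\le N)$$
hold on a cone $\mathcal C$ that is spanned by $N$ rational vectors and contains $v$ in its interior. Parametrise $r\in\mathcal C$ by its coordinates $u\in\mathbb R_+^N$ in these vectors. After scaling the vectors, each of the finitely many forms $\ell$ used below has non-negative integer coefficients in $u$. Thus $[\ell]=e^{-\ell(r)}$ is a monomial in $t_i=e^{-u_i}$.

*The upper bound.* Put
$$a_j=[(Mr)_j],\qquad b_j=[(Mr)_j+r_1-r_j],\qquad g=[(1-\varepsilon)r_1],$$
so that $a_j\ge b_j\ge g$. Take $\mathsf L=\{(1,a_j,b_j)\}_j\cup\{(1,1,g)\}$ and $\tau=(1,1,[r_1])$.

This design holds for $\kappa^{[\alpha]}$. If $\delta\ge g$, the last term of $\mathsf L$ dominates $\tau$. If $\delta\le g$, the $j$-th term is comparable to $\exp(\theta r_1+((M-\theta)r)_j)$, which is at least $e^{\theta r_1}$ for some $j$.

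So the design holds for $\kappa$. Letting $\delta\to0$ gives a constant $c\ge0$ such that, on $\mathcal C$,
$$\chi(r_1)-c\le\max\Big\{\chi((1-\varepsilon)r_1)-\theta\varepsilon r_1,\ \max_j\big[((M-\theta)r)_j+\chi(r_1-r_j)\big]\Big\}.\tag{15}$$
Put $R=c+1$. If $\chi$ were unbounded above, there would be arbitrarily large $T$ with $\chi(T)=\max_{[0,T]}\chi>KR+c$. Take $r=Tv+Rz$, which has $r_1=T$ and lies in $\mathcal C$ for large $T$.

In (15), the first entry is then at most $\chi(T)-\theta\varepsilon T$. The entries with $j\ge2$ are at most $\chi(T)-R$, and the entry with $j=1$ equals $KR$. For large $T$, all are less than $\chi(T)-c$, a contradiction. Hence $\sup\chi<\infty$, and in particular $x\kappa(x)\to0$.

*The lower bound.* With one more variable $s$, put
$$b=s[r_1],\qquad a_j=s[r_1-r_j],\qquad w_j=[r_1-r_j+(Mr)_j].$$
Take $\mathsf L=\{(w_j,a_j,b)\}_j$ and $\tau=([r_1],b,b)$. All tails are equal. For $\kappa^{[\alpha]}$, the ratio of the $j$-th main part to that of $\tau$ is comparable to
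$$\frac{w_j}{[r_1]}\Big(\frac{b+\delta}{a_j+\delta}\Big)^{1-\theta}\ge\frac{w_j}{[r_1]}\Big(\frac b{a_j}\Big)^{1-\theta}=e^{-((M-\theta)r)_j}.$$
This is at least $1$ for some $j$, so the design holds for $\kappa^{[\alpha]}$, and hence for $\kappa$.

Let $\delta\to0$, multiply by $s$ and let $s\to0$. The tails disappear, and we obtain a constant $c'$ with
$$\max_j\big[\chi(r_j)-((M-\theta)r)_j\big]\ge-c'\qquad(r\in\mathcal C).$$
Take $r=Tv-R'z$ with $R'>c'+\sup\chi$ and $T$ large. The entries with $j\ge2$ are less than $-c'$. The entry with $j=1$ therefore gives $\chi(T)\ge-c'-KR'$ for all large $T$. So $\chi$ is bounded. ∎

### 6.2 When Equivalence Is Necessary

Recall from [1, Definition 5.1] that $\check\eta\cong\check\eta'$ means that the ratio of the two coefficients is bounded above and below uniformly over pairs of channels. For Riemannian coefficients this has a simple description, which extends the bounded cases treated in [1, Theorems 5.4 and 5.5].

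**Proposition 6.2.** *We have $\check\eta_\kappa^{\rm Riem}\cong\check\eta^{\rm Riem}_{\kappa'}$ if and only if $\kappa\asymp\kappa'$.*

*Proof.* Sufficiency is immediate from (2). For necessity, fix $x\in(0,1]$ and consider the qubit channels
$$X\mapsto(\operatorname{Tr}X)\,\pi+\tfrac x4\operatorname{Tr}(\sigma_3X)\,\sigma_1,$$
where $\sigma_1,\sigma_3$ are Pauli matrices. Take $\pi=I/2$ for $\mathcal N$, and $\pi=\operatorname{diag}(1,x)/(1+x)$ for $\mathcal M$. All output states lie between $\pi/2$ and $3\pi/2$. The two values of $\|\sigma_1\|^2_{\kappa,\pi}$ are $4$ and $2(1+x)\kappa(x)$. By Lemma 2.1(i),
$$\tfrac13\le\kappa(x)\,\check\eta^{\rm Riem}_\kappa(\mathcal N,\mathcal M)\le6$$
for every $\kappa\in\mathcal K$, which proves the claim. ∎

**Corollary 6.3 (Equivalence and Algebraic Orders).** *Let $\alpha\in(0,2]$. There is a Riemannian coefficient that is inequivalent to $\check\eta^{\rm Riem}_{\kappa^{[\alpha]}}$, yet positive for exactly the same pairs of channels, if and only if $\alpha=1$ or $\alpha$ is a transcendental number greater than $1$.*

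*Proof.* At all other orders, Theorem 6.1 forces $\kappa\asymp\kappa^{[\alpha]}$.

For $\alpha=1$, let $\kappa$ be the geometric mean of $\kappa^{[1]}$ and $2/(1+x)$. It lies in $\mathcal K$, since geometric means of positive operator monotone functions are operator monotone. It satisfies $\kappa\asymp\sqrt{\log(e/x)}$.

For transcendental $\alpha>1$, let $\kappa$ be the average of $\kappa^{[\beta]}$ over $\beta\in[\frac{1+\alpha}2,\alpha]$. The estimate (5) is uniform on this interval, so $\kappa\asymp x^{1-\alpha}/\log(e/x)$. Up to $O(1)$, its profile is the convex function $(\alpha-1)t-\log(1+t)$.

In both cases, Theorem 6.1 gives transfer in both directions, and Proposition 6.2 gives inequivalence. ∎

## 7 Applications

### 7.1 The Petz–Rényi Divergences

The examples of Theorem 5.1 also work for the Petz–Rényi divergences themselves,
$$D_\alpha=\frac1{\alpha-1}\log\big(1+\alpha(\alpha-1)D_{f_\alpha}^{\rm std}\big),$$
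where $D_1$ is the relative entropy.

**Corollary 7.1.** *Let $\mathcal A$ satisfy conditions 1–3 of Theorem 5.1. There are channels $\mathcal M$ and $\mathcal N=\mathcal D\circ\mathcal M$ such that, for $\alpha\in(0,2]$, the inequality*
$$D_\alpha(\mathcal N(\rho)\|\mathcal N(\gamma))\gtrsim D_\alpha(\mathcal M(\rho)\|\mathcal M(\gamma))$$
*holds over all states of equal support if and only if $\alpha\in\mathcal A$.*

*Proof.* Take a pair realising $\mathcal A$ as both spectra, and follow each channel by an erasure of probability $1/2$. This halves all $f$-divergences and squared semi-norms, so the spectra are unchanged. The first channel is still a post-processing of the second.

The inequality for $D_\alpha$ implies $\alpha\in\Sigma^{\rm Riem}=\mathcal A$, by expansion to second order. Conversely, let $\alpha\in\Sigma^{\rm std}=\mathcal A$. The case $\alpha=1$ is immediate. For $\alpha>1$, use $\log(1+cx)\ge c\log(1+x)$ for $0<c\le1$. For $\alpha<1$, the erasure ensures $\operatorname{Tr}A^\alpha B^{1-\alpha}\ge1/2$ for any two output states $A,B$ of either channel. Hence $D_\alpha\asymp D^{\rm std}_{f_\alpha}$ on the outputs. ∎

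### 7.2 Consequences of an RDPI for the Relative Entropy

At order $1$, the transfer of positivity extends from metrics to divergences.

**Corollary 7.2.** *Let $f\in\mathcal F$ have slow profiles $\phi_f^+$ and $\phi_f^-$. This includes every $f$ with bounded $\kappa_f$. For every pair of channels,*
$$\check\eta^{\rm std}_{x\log x}(\mathcal N,\mathcal M)>0\ \Longrightarrow\ \check\eta_f^{\rm std}(\mathcal N,\mathcal M)>0 .$$
*If $\kappa_f$ is also unbounded, then $\check\eta^{\rm std}_{x\log x}$, $\check\eta_f^{\rm std}$ and $\check\eta^{\rm Riem}_{\kappa_f}$ are positive for exactly the same pairs. If $\kappa_f$ is bounded, the converse implication fails.*

*Proof.* If the relative entropy coefficient is positive, then $\log(1+t)$ passes every test in $\mathcal T^{\rm std}$, by Theorem 3.3(iii). By Lemma 3.4(iii), so do $\phi_f^\pm$, and Theorem 3.3(ii) applies.

The profile $\phi_{\kappa_f}$ is slow by (6). If it is unbounded, Theorem 6.1 gives $\kappa_f\Rightarrow\kappa^{[1]}$. Together with (4), this closes the cycle of implications. For bounded $\kappa_f$, apply Theorem 4.3 to Lemma 4.4(a) with $q=0$. ∎

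Thus every positive relative entropy coefficient, including those established in [2], yields an RDPI for all these divergences.

## 8 Conclusion and Open Problems

For a fixed pair of quantum channels, the existence of an RDPI can depend strongly on the divergence. Along the power family, the only constraints are the three conditions of Theorem 5.1, and the thresholds are algebraic for all finite-dimensional channels. Theorem 6.1 and Corollary 6.3 show how far equivalence accounts for the transfer of positivity between metrics. It accounts for all transfers from orders below $1$ and from algebraic orders above $1$. It misses some transfers from the relative entropy and from transcendental orders above $1$.

Several questions remain. First, our channels have large output dimension, and we have not tried to reduce it. Which of the finitely many possible spectra occur for qubits, and in which dimension does an irrational threshold first appear? Secondly, can the relation $\kappa\Rightarrow\kappa'$ be described for arbitrary $\kappa\in\mathcal K$, and is every failure of it witnessed by a design? Finally, Corollary 7.1 gives only the existence half of Theorem 5.1 for the logarithmic divergences $D_\alpha$. Do further sets of orders occur for them, and what is the answer for the sandwiched Rényi divergences?

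## References

[1] S. Iyer, P. Wu, P. Belzig and G. Smith. *Quantum $f$-divergences and Their Local Behaviour: An Analysis via Relative Expansion Coefficients.* arXiv:2510.06183 (2025).

[2] P. Belzig, L. Gao, G. Smith and P. Wu. *Reverse-type Data Processing Inequality.* arXiv:2411.19890 (2024).

[3] J. Han and Y. Li. *Convergence Analysis of the Quantum Blahut-Arimoto Algorithm and the Contraction Coefficient of Qubit Amplitude-Damping Channels.* arXiv:2610.29373 (2026).

[4] C. Hirche, I. George, T. Nuradha and M. M. Wilde. *Conditional contraction coefficients and their applications to quantum networks.* arXiv:2608.27171 (2026).

[5] M.-D. Choi, M. B. Ruskai and E. Seneta. *Equivalence of certain entropy contraction coefficients.* Linear Algebra and its Applications **208**, 29–36 (1994).

[6] A. Makur and L. Zheng. *Linear Bounds between Contraction Coefficients for $f$-Divergences.* arXiv:1510.01844.

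[7] C. Hirche and M. Tomamichel. *Quantum Rényi and $f$-Divergences from Integral Representations.* Communications in Mathematical Physics **405**(9) (2024).

[8] F. Hiai and M. B. Ruskai. *Contraction coefficients for noisy quantum channels.* Journal of Mathematical Physics **57**, 015211 (2016).

[9] R. Cluckers and D. J. Miller. *Lebesgue classes and preparation of real constructible functions.* Journal of Functional Analysis **264** (2013); arXiv:1209.3439.

[10] R. F. Werner and A. S. Holevo. *Counterexample to an additivity conjecture for output purity of quantum channels.* Journal of Mathematical Physics **43**, 4353–4357 (2002).

[11] A. Lesniewski and M. B. Ruskai. *Monotone Riemannian metrics and relative entropy on noncommutative probability spaces.* Journal of Mathematical Physics **40**, 5702–5724 (1999).

[12] L. Gao and C. Rouzé. *Complete Entropic Inequalities for Quantum Markov Chains.* Archive for Rational Mechanics and Analysis **245**, 183–238 (2022).

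[13] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Second edition, Springer (2006).

[14] D. H. Hyers and S. M. Ulam. *Approximately convex functions.* Proceedings of the American Mathematical Society **3**, 821–828 (1952).

[15] J. von Neumann. *A model of general economic equilibrium.* Review of Economic Studies **13**, 1–9 (1945).
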